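# How Large Can Moderate Measurement Errors Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evdokimov and Zeleneev obtain $\sqrt n$-consistent estimators of nonlinear errors-in-variables models when the noise-to-signal ratio $\tau_n$ shrinks like a power of $n$. We determine how far this requirement can be relaxed in one of their main examples, the Logit model. We assume a sub-Gaussian regressor, a slope bounded away from zero, a relevant binary instrument, and a classical error of unknown distribution. With $L\ge3$ error moments, the minimax risk is of exact order $n^{-1/2}+\tau_n^L$. With sub-Gaussian or bounded errors, uniformly $\sqrt n$-consistent estimation is possible if and only if $\tau_n$ shrinks like some power of $n$. For sub-Gaussian errors we also find the risk beyond this range: if $\tau_n=(\log n)^{-\nu}$ with $\nu\ge1/2$, it is $n^{-1/2+1/(4\nu)+o(1)}$. As $\tau\to0$, the largest identified set under such errors has width $(8\pi+o(1))\exp(-2\pi^2/(\bar b\tau)^2)$, where $\bar b$ is the largest admissible slope. All lower bounds operate through the intercept, and so apply to choice probabilities.

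## 1 Introduction

Correcting the Errors-In-Variables (EIV) bias of a nonlinear model is much simpler when the measurement error is small. Evdokimov and Zeleneev (2026, henceforth EZ) turn this observation into a general method. Their Measurement Error Robust Moments (MERM) estimator corrects a moment function up to order $K$, and estimates the coefficients of the correction jointly with the parameter of interest. It is $\sqrt n$-consistent and asymptotically unbiased under regularity conditions and the restriction
$$\tau_n=o\big(n^{-1/(2K+2)}\big).\tag{1}$$

This paper asks whether (1) is a limitation of the method or of the data. There is reason to suspect the method. Taking $K$ large makes the exponent in (1) arbitrarily small, and a conditional moment restriction supplies infinitely many moments. With an analytic regression function and a strong instrument, one might hope to let $K$ grow and accommodate $\tau_n=1/\log n$, or even a fixed $\tau$.

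We show that this is impossible in general, by studying the Logit model with a sub-Gaussian regressor and a binary instrument. The model satisfies EZ's identification condition at every order $K$. Under the assumptions of Section 2, and for small $\tau$, we obtain three results.

First, suppose only that $\mathbb E|\varepsilon|^{K+1}\le\tau^{K+1}$. Then there are observationally equivalent models whose intercepts differ by a multiple of $\tau^{K+1}$. Thus no estimator can remove the remainder left by the MERM correction, and a MERM estimator is minimax rate optimal.

Second, thin tails do not eliminate the need for polynomial decay. For sub-Gaussian errors, and even for errors bounded by $\tau_n$, a uniformly $\sqrt n$-consistent estimator exists if and only if (1) holds for some fixed $K$. In the sub-Gaussian case we quantify the obstacle. Let $k$ solve $\tau^k=n^{-1/2}$, so that $k$ is roughly the order of correction required. While $k\tau^2$ is small, the minimax risk is $n^{-1/2}k^{k/2}e^{O(k)}$.

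Third, the intercept is not point identified in the sub-Gaussian class, and we find the maximal width of the identified set with its exact constant. The width is exponentially small in $1/\tau^2$. Hence $\sqrt n$ estimation breaks down well before the lack of identification matters.

**Related Literature** The closest work is EZ, who give sufficient conditions for $\sqrt n$-consistency. Evdokimov and Zeleneev (2024) bound the approximation error of small-error corrections in nonparametric regression. Earlier small-error analyses include Wolter and Fuller (1982), Stefanski and Carroll (1985), and Chesher (1991). We are not aware of a converse to (1) in this literature. Durot and Mukherjee (2024) obtain minimax rates under vanishing noise for deconvolution and related problems, with a known error distribution.

For the Logit model, Stefanski and Carroll (1987) construct conditional scores under normal errors. Huang and Wang (2001) use exponential weights to dispense with distributional assumptions, and our treatment of the slope uses the same idea. Yang and Wu (2026) find the exact minimax risk in a centered Gaussian model with unknown variances and no intercept. Here the distributions of both the regressor and the error are nonparametric.

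Our examples borrow the periodic factors behind the indeterminacy of the lognormal moment problem (Stieltjes, 1894; Heyde, 1963), including its discrete solutions (Leipnik, 1981). We embed them in the normal discriminant design (e.g., Efron, 1975). We bound divergences by moment matching and Hermite expansions, as in Cai and Low (2011).

**Organization of the paper** Section 2 sets up the model and the construction behind the lower bounds. Section 3 gives the minimax rates, and Section 4 studies the identified set. Proofs are in the appendices.

## 2 Framework

### 2.1 Model and Assumptions

The data are $n$ i.i.d. copies of $(Y,Z,X)$, where $Y,Z\in\{0,1\}$,
$$\Pr(Y=1\mid X^*,Z)=\Lambda(a+bX^*),\qquad X=X^*+\varepsilon,\tag{2}$$
and $\Lambda(u)\equiv1/(1+e^{-u})$. The parameter $\theta\equiv(a,b)$ lies in $\Theta\equiv[-\bar a,\bar a]\times[\underline b,\bar b]$, with $\bar a>0$ and $0<\underline b<\bar b$. A *structure* is a joint distribution of $(Y,Z,X^*,\varepsilon)$. Define
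$$N_z(t)\equiv\mathbb E\big[(1-Y)1\{Z=z\}e^{tX^*}\big],\qquad \ell(t)\equiv\log\big(N_1(t)/N_0(t)\big).$$

**Assumption CME.** *(Classical Measurement Error) $\mathbb E[\varepsilon]=0$, and $\varepsilon$ is independent of $(Y,Z,X^*)$.*

**Assumption IV.** *(Regressor and Instrument) (i) $\mathbb E[\exp(X^{*2}/D)]\le2$, and $\Pr(Z=z)\ge1/D$ for both $z$; (ii) $\ell'(t)\ge1/D$ for $|t|\le\bar b$.*

Here $D$ is any fixed constant larger than a number $D_0(\Theta)$. Part (ii) is a relevance condition. The values $\ell'(0)$ and $\ell'(b)$ are the effects of the instrument on the mean of $X^*$ given $Y=0$ and $Y=1$, respectively. Other values of $t$ correspond to other exponential reweightings. Assumption IV keeps the variance of $X^*$ bounded and bounded away from zero, so the scale of $\varepsilon$ is the noise-to-signal ratio up to constants.

By uniqueness of Laplace transforms, the first equation in (2) is equivalent to
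$$\mathbb E\big[Y1\{Z=z\}e^{tX^*}\big]=e^aN_z(t+b)\quad\text{for all }t,z.\tag{3}$$

Among the structures satisfying (2), CME and IV, we consider three classes:

- $\mathcal P_L(\tau)$, in which $\mathbb E|\varepsilon|^L\le\tau^L$;
- $\mathcal P_G(\tau)$, in which $\mathbb E[e^{t\varepsilon}]\le e^{\tau^2t^2/2}$ for all real $t$;
- $\mathcal P_\infty(\tau)$, in which $|\varepsilon|\le\tau$.

They satisfy $\mathcal P_\infty(\tau)\subset\mathcal P_G(\tau)\subset\mathcal P_L(C_L\tau)$. The minimax risk over a class $\mathcal P$ is
$$R_n(\mathcal P)\equiv\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E_P\|\hat\theta-\theta\|,$$
where the infimum is over all estimators. Positive constants $c$, $C$, $\tau_0$ depend only on $\Theta$, $D$, and $L$ where relevant, and may change from line to line.

Given a moment function $g$, the MERM estimator of order $K$ is the GMM estimator of $\beta\equiv(\theta,\gamma_2,\dots,\gamma_K)$ based on
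$$\psi\equiv g-\sum_{j=2}^K\gamma_j\,\partial_x^jg.\tag{4}$$

### 2.2 Special Case: Normal Errors

Let $\phi_s$ be the $N(0,s^2)$ density and let $\omega\equiv2\pi/b$. For $0\le\eta\le e^{-\omega^2/(2s^2)}$, the function
$$f_{s,\eta}(x)\equiv\phi_s(x)\big(1+\eta e^{\omega^2/(2s^2)}\sin(\omega x/s^2)\big)$$
is a density with moment generating function (m.g.f.) $e^{s^2t^2/2}(1+\eta\sin\omega t)$ and mean $\eta\omega$. Therefore, for small $\eta$,
$$\phi_1*f_{\sigma,\eta}=f_{1,\eta}*\phi_\sigma.$$
The factor $1+\eta\sin\omega t$ can be attributed either to the signal or to the noise. Since it has period $b$, multiplying both sides of (3) by it preserves the form of that equation. The two attributions give the noise different means, so after centering they imply different intercepts.

### 2.3 General Case: Periodic Factors

Call a random variable $U$ *admissible* if $\mathbb E[e^{tU}]=e^{t^2/2}\Pi(t)$, where $\Pi$ has period $b$ and $\Pi\le3$ on $\mathbb R$.

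**Lemma 1.** *Fix $b\in[\underline b,\bar b]$. Let $U$ be admissible, and let $\xi$ satisfy $b|\mathbb E\xi|\le\bar a$. Let $\Pr(Z=1)=1/2$ and $\Pr(Y=1\mid Z)=\Lambda(bZ+b^2/2)$, with $(Y,Z)$, $U$, $\xi$ independent. Then*
$$X^*\equiv Z+bY+U+\mathbb E\xi,\qquad\varepsilon\equiv\xi-\mathbb E\xi$$
*define a structure satisfying (2), CME and IV, with $\theta=(-b\,\mathbb E\xi,\,b)$.*

In this structure $X=Z+bY+U+\xi$. Learning the intercept thus amounts to learning $\mathbb E\xi$ from observations of $U+\xi$. Each lower bound below comes from two pairs $(U,\xi)$ whose sums have equal or nearly equal distributions.

## 3 Limits of $\sqrt n$ Estimation

### 3.1 Errors with Finitely Many Moments

**Theorem 2 (Finite Moments).** *Let $L\ge3$ be an integer. For all $n\ge1$ and $0<\tau\le\tau_0$,*
$$c\,(n^{-1/2}+\tau^L)\le R_n(\mathcal P_L(\tau))\le C\,(n^{-1/2}+\tau^L).$$
*The upper bound is attained by a MERM estimator of order $K=L-1$, based on a finite set of moments that does not depend on $n$ or $\tau$. Moreover, $\mathcal P_L(\tau)$ contains two observationally equivalent structures whose intercepts differ by at least $c\tau^L$ and whose error variances are at least $c\tau^2$.*

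The variance bound ensures that both structures satisfy EZ's tail condition $\mathbb E|\varepsilon|^L\le C\sigma_\varepsilon^L$.

**Remark 1.** Take $L=K+1$ and suppose (1) fails. Along a subsequence, the two intercepts then differ by at least $cn^{-1/2}$, while every estimator has the same distribution under both structures. Hence $\sqrt n(\hat a-a)$ cannot have a centered normal limit under both. With $K+1$ moments, condition (1) is necessary exactly as stated.

**Remark 2.** EZ's asymptotic normality theorem assumes $L\ge2K+2$, so with $L$ moments it covers at most $\tau_n=o(n^{-1/L})$. For $\sqrt n$-consistency in the Logit model, Theorem 2 extends this range to $\tau_n=O(n^{-1/(2L)})$ and shows that it cannot be extended further.

### 3.2 Errors with Thin Tails

Define
$$k\equiv\frac{\log n}{2\log(1/\tau)},\qquad\text{so that }\tau^k=n^{-1/2}.$$

**Theorem 3 (Sub-Gaussian Errors).** *There is a constant $c_0>0$ such that, for $n^{-1/2}\le\tau\le\tau_0$:*

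*(i) if $k\tau^2\le c_0$, then*
$$(ck)^{k/2}\le\sqrt n\,R_n(\mathcal P_G(\tau))\le(Ck)^{k/2};$$

*(ii) if $k\tau^2>c_0$, then $e^{-C/\tau^2}\le R_n(\mathcal P_G(\tau))\le e^{-c/\tau^2}$.*

EZ note that raising $K$ tends to raise the variance of their estimator. Part (i) shows that every estimator pays such a price, and that the price eventually grows faster than exponentially in the required order.

For example, let $\tau_n=(\log n)^{-\nu}$ with $\nu\ge1/2$. Then $k=\log n/(2\nu\log\log n)$, and part (i) gives
$$R_n(\mathcal P_G(\tau_n))=n^{-\frac12+\frac1{4\nu}+o(1)}.\tag{5}$$
At $\tau_n=1/\log n$, the best possible rate is $n^{-1/4+o(1)}$.

The loss of the $\sqrt n$ rate does not come from the tails of the error.

**Theorem 4 (Necessity of Polynomial Decay).** *Let $\tau_n\to0$, and let $\mathcal P$ stand for either $\mathcal P_G$ or $\mathcal P_\infty$. Then $R_n(\mathcal P(\tau_n))=O(n^{-1/2})$ if and only if $\tau_n=O(n^{-\delta})$ for some $\delta>0$. In that case a MERM estimator of fixed order attains the rate.*

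Thus, in these classes, whenever any estimator is uniformly $\sqrt n$-consistent, so is a MERM estimator.

**Remark 3.** The two structures in each lower bound share the same slope. The bounds therefore hold when $b=\bar b$ is known, and they carry over to the choice probability $\Lambda(a+bx)$ at any fixed $x$. They do not apply to the slope, which can be estimated at rate $\sqrt n$ over $\mathcal P_G(\tau_0)$ (see Step 1 in Appendix C.2).

**Remark 4.** These are worst-case results. Particular designs, or extra information such as a linear second measurement, may allow better rates. The upper bounds serve to establish sharpness: the number of moments in Theorem 2 is not explicit, and the estimator behind Theorem 3 is not meant for computation.

## 4 The Identified Set

Let $w(\tau)$ be the supremum of $\|\theta-\tilde\theta\|$ over pairs of observationally equivalent structures in $\mathcal P_G(\tau)$.

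**Theorem 5 (Width of the Identified Set).** *As $\tau\to0$,*
$$w(\tau)=(8\pi+o(1))\exp\Big(-\frac{2\pi^2}{\bar b^2\tau^2}\Big).$$

The extremal errors are two discrete normal distributions on interlaced lattices. The leading term is about $7\times10^{-8}$ at $\bar b\tau=1$.

If $\tau_n=(\log n)^{-\nu}$ with $\nu>1/2$, then $w(\tau_n)$ vanishes faster than every power of $n$. The polynomial loss in (5) is therefore a problem of estimation, which an identification analysis would not detect.

## Appendix A: Proof of Lemma 1 and Auxiliary Facts

**Proof of Lemma 1.** Let $\pi_{yz}\equiv\Pr(Y=y,Z=z)$ and $\mu\equiv\mathbb E\xi$. We have $\pi_{1z}=\pi_{0z}e^{bz+b^2/2}$ and $N_z(t)=\pi_{0z}e^{t(z+\mu)}\mathbb E[e^{tU}]$. Admissibility gives $\mathbb E[e^{(t+b)U}]=e^{bt+b^2/2}\mathbb E[e^{tU}]$. Hence
$$e^{-b\mu}N_z(t+b)=\pi_{1z}e^{t(z+b+\mu)}\mathbb E[e^{tU}]=\mathbb E\big[Y1\{Z=z\}e^{tX^*}\big],$$
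which is (3) with $a=-b\mu$. Assumption CME holds by construction. Finally, $\ell'\equiv1$, $\Pr(|U|>u)\le6e^{-u^2/2}$, and $|X^*-U|\le1+\bar b+\bar a/\underline b$. So Assumption IV holds for all $D\ge D_0(\Theta)$. Q.E.D.

**Notation.** A tilde marks objects belonging to a second structure. In all lower bounds, $b=\bar b$.

**Two-point bound.** Suppose $(U,\xi)$ and $(\tilde U,\tilde\xi)$ generate structures in $\mathcal P$ through Lemma 1. The $\chi^2$ divergence between the observed distributions equals that of $U+\xi$ from $\tilde U+\tilde\xi$. If it is at most $1/n$, the total variation distance between the samples is at most $\frac12\sqrt{e-1}<\frac23$. Le Cam's two-point argument then gives
$$R_n(\mathcal P)\ge b\,|\mathbb E\xi-\mathbb E\tilde\xi|/6.\tag{A.1}$$
Take $U$ and $\tilde U$ standard normal, $\xi=0$, and $\tilde\xi=cn^{-1/2}$. For each of the three classes, we obtain
$$R_n\ge cn^{-1/2}.\tag{A.2}$$

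**Hermite polynomials.** The function $\mathrm{He}_j(x/s)\phi_s(x)$ has Laplace transform $(st)^je^{s^2t^2/2}$. By orthogonality, if a function $h$ has Laplace transform $e^{s^2t^2/2}\sum_jh_jt^j$ with $s\ge1$, then
$$\int h^2/\phi_s\le\sum_jj!\,h_j^2.\tag{A.3}$$
We also use Cramér's inequality $|\mathrm{He}_j(x)|\le1.09\sqrt{j!}\,e^{x^2/4}$ (Abramowitz and Stegun, 1964, Section 22.14).

## Appendix B: Proof of Theorem 2

### B.1 Lower Bound

By (A.1) and (A.2), it suffices to construct the observationally equivalent pair. Let $\alpha\equiv e^{-2\omega^2}/4$. For small $\eta>0$, let $\tilde U$ have density
$$\frac{\phi_1(x)}{1+\alpha}\Big(1+\tfrac14\cos2\omega x+\eta e^{\omega^2/2}\sin\omega x\Big),$$
and let $U$ have the same density with $\eta=0$. The m.g.f. of $\tilde U$ is $e^{t^2/2}(1+\alpha\cos2\omega t+\eta\sin\omega t)/(1+\alpha)$, so both variables are admissible. Setting $t=iu$ gives
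$$\frac{\mathbb E[e^{iu\tilde U}]}{\mathbb E[e^{iuU}]}=1+\eta\hat h(u),\qquad\hat h(u)\equiv\frac{i\sinh\omega u}{1+\alpha\cosh2\omega u}.$$
Here $\hat h$ is a Schwartz function and $\hat h(-u)=\overline{\hat h(u)}$. Thus $\hat h(u)=\int e^{iux}h(x)\,dx$ for a real Schwartz function $h$, with $\int h=0$ and $\int xh(x)\,dx=\omega/(1+\alpha)$.

Let $f$ be the density proportional to $(1+|x|)^{-L-2}$, and let $f_0$ be the uniform density on $[-\tau/4,\tau/4]$. For a small $p>0$, let $\tilde\xi$ have density $\tilde f\equiv(1-p)f_0+pf$.

We have $|h|\le Cf$ and $f*f_0\le Cf$. Also $f*f\le Cf$, because one of the two arguments in the convolution at $x$ is at least $|x|/2$ in absolute value. Hence $|h*\tilde f|\le C_1f$, with $C_1$ independent of $p$ and $\tau$.

Set $\eta\equiv p/C_1$, and let $\xi$ have density $\tilde f+\eta\,h*\tilde f$. This function integrates to one and lies between $(1-p)f_0$ and $f_0+2pf$. Its characteristic function is that of $\tilde\xi$ times $1+\eta\hat h$. So $U+\xi$ and $\tilde U+\tilde\xi$ have the same distribution, while
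$$\mathbb E\xi-\mathbb E\tilde\xi=\eta\omega/(1+\alpha).$$

Take $p=c\tau^L$, with $c$ small enough that $\mathbb E|\xi|^L$ and $\mathbb E|\tilde\xi|^L$ are at most $2(\tau/4)^L$. Centering at most doubles the $L$-norm, so both structures belong to $\mathcal P_L(\tau)$. Both error variances are at least $(1-p)\tau^2/48$. The intercepts differ by $2\pi\eta/(1+\alpha)\ge c\tau^L$.

### B.2 Upper Bound

Let $K\equiv L-1$ and $\mathcal B\equiv\Theta\times[-1,1]^{K-1}$. Let $\varphi_1,\varphi_2,\dots$ be dense in the test function space $C_c^\infty(\mathbb R)$. For an integer $m$ chosen below, let $g$ have the $2m$ components
$$\big(Y-\Lambda(a+bx)\big)\varphi_j(x)1\{Z=z\},\qquad j\le m,\quad z\in\{0,1\}.$$
Each derivative of $g$ in $(x,\theta)$ is bounded. With $p_\gamma(t)\equiv1-\sum_{j=2}^K\gamma_jt^j$, equation (4) reads $\psi=p_\gamma(\partial_x)g$. Let $\psi_P(\beta)$ and $\bar\psi(\beta)$ be the population and sample means of $\psi$ evaluated at the observed data. Let $\hat\beta$ minimize $\|\bar\psi(\beta)\|$ over $\mathcal B$.

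As in EZ, define $\beta_P\equiv(\theta,\gamma_P)$ by
$$p_{\gamma_P}(t)\sum_{j=0}^K\mathbb E[\varepsilon^j]\,t^j/j!=1+O(t^{K+1}).$$
By induction, $|\gamma_{P,j}|\le C\tau^j$. Expand $\partial_x^jg$ around $X^*$ to order $K-j$. The remainder has mean $O(\tau^{K+1-j})$. By CME and the definition of $\gamma_P$, the leading terms combine to the mean of $g$ at $X^*$, which is zero. Hence, for fixed $m$,
$$\|\psi_P(\beta_P)\|\le C\tau^L.\tag{B.1}$$

**Lemma B.1.** *There is an $m$ such that every $P\in\mathcal P_L(1/m)$ satisfies $\beta_P\in\mathcal B$ and*
$$\|\psi_P(\beta)-\psi_P(\beta_P)\|\ge\|\beta-\beta_P\|/m\quad\text{for all }\beta\in\mathcal B.$$

Applied with $\varepsilon=0$, the lemma verifies EZ's local and global identification conditions at every order $K$.

*Proof.* The inclusion $\beta_P\in\mathcal B$ holds for all large $m$. Suppose the inequality fails for each such $m$, at some $(P_m,\beta_m)$. Pass to a subsequence along which:

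- the distributions of $(Y,Z,X^*)$ converge weakly;
- $\beta_{P_m}\to\beta_*=(a,b,0)$ and $\beta_m\to\tilde\beta=(\tilde a,\tilde b,\tilde\gamma)$;
- $(\beta_m-\beta_{P_m})/\|\beta_m-\beta_{P_m}\|\to\dot\beta=(\dot a,\dot b,\dot\gamma)$, a unit vector.

By uniform integrability, the limit distribution satisfies (3) and Assumption IV. Let $\psi_*$ be its population moment function with $\varepsilon=0$. Each fixed component of $\psi_{P_m}$ converges to that of $\psi_*$ in $C^1(\mathcal B)$, since the integrands and their derivatives are bounded and continuous. Therefore every component of $\psi_*(\tilde\beta)$ vanishes. If $\tilde\beta=\beta_*$, so does every component of $\nabla\psi_*(\beta_*)\dot\beta$.

Let $\mu_{yz}$ be the limit measure $\Pr(Y=y,Z=z,X^*\in\cdot\,)$. Component $(j,z)$ of $\psi_*(\tilde\beta)$ is the value of the generalized function
$$T_z(\tilde\beta)\equiv p_{\tilde\gamma}(-\partial)\mu_{1z}-e^{\tilde a+\tilde bx}\,p_{\tilde\gamma}(-\partial)\mu_{0z}$$
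at the test function $(1-\Lambda(\tilde a+\tilde bx))\varphi_j(x)$. These test functions are dense, so $T_z(\tilde\beta)=0$. The measures have Gaussian tails, so a cutoff argument lets us apply $T_z$ to $e^{tx}$. For all real $t$, this gives
$$e^ap_{\tilde\gamma}(t)N_z(t+b)-e^{\tilde a}p_{\tilde\gamma}(t+\tilde b)N_z(t+\tilde b)=0.\tag{B.2}$$
Comparing $z=0$ with $z=1$ yields $\ell(t+b)=\ell(t+\tilde b)$ outside a finite set, and hence everywhere. At $t=-\tilde b$, Assumption IV(ii) forces $\tilde b=b$. The leading coefficients of the polynomials in (B.2) then give $\tilde a=a$. So $p_{\tilde\gamma}$ is periodic, and $\tilde\gamma=0$. Thus $\tilde\beta=\beta_*$.

Since $T_z(\beta_*)=0$, the condition $\nabla\psi_*(\beta_*)\dot\beta=0$ implies in the same way that the derivative of the left side of (B.2) in direction $\dot\beta$ vanishes. With $\dot p(t)\equiv-\sum_j\dot\gamma_jt^j$, this means
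$$\dot p(t)-\dot p(t+b)=\dot a+\dot b\,(\log N_z)'(t+b),\qquad z=0,1.$$
Subtracting the two equations at $t=-b$ gives $\dot b\,\ell'(0)=0$, so $\dot b=0$. Then $\dot p$ has constant differences and is affine. It has no constant or linear term, so $\dot p=0$ and $\dot a=0$. This contradicts $\|\dot\beta\|=1$. Q.E.D.

Fix this $m$, let $\tau\le1/m$, and put $e_n\equiv\sup_{\mathcal B}\|\bar\psi-\psi_P\|$. The moment functions are uniformly bounded and uniformly Lipschitz in $\beta$. Hence $\mathbb E[e_n]\le Cn^{-1/2}$ uniformly in $P$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). By Lemma B.1 and the definition of $\hat\beta$,
$$\|\hat\beta-\beta_P\|\le m\big(2e_n+2\|\psi_P(\beta_P)\|\big).$$
Taking expectations and using (B.1) completes the proof. Q.E.D.

## Appendix C: Proof of Theorem 3

### C.1 Lower Bounds

The lower bound in (ii) follows from Theorem 5, because $R_n\ge w(\tau)/2$.

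For (i), we may assume $c_0\le1$. Let $J\equiv\lfloor k\rfloor$, so that $n^{-1/2}\le\tau^J$ and $J\tau^2\le1$. By (A.2), we may assume that $J$ exceeds any given constant.

Set $\sigma\equiv\tau/3$, $s\equiv\sigma/\sqrt2$ and $A\equiv e^{1+\omega}$. Write $e^{s^2t^2/2}\sin\omega t=\sum_{j\ge1}p_jt^j$, where $p_1=\omega$. Cauchy's estimate gives $|p_j|\le r^{-j}\exp(s^2r^2/2+\omega r)$ for every $r>0$. Taking $r=j$ and $r=\sqrt{jJ}$, respectively, we obtain
$$\sqrt{j!}\,|p_j|\le(A/\sqrt j)^j\ \text{ for }j\le J,\qquad\sqrt{j!}\,|p_j|\le(A/\sqrt J)^j\ \text{ for }j\ge J.\tag{C.1}$$
Define
$$\eta\equiv n^{-1/2}\big(\sqrt J/(20A)\big)^J\le20^{-J}.$$
Let $U\sim\phi_1$, $\tilde U\sim f_{1,\eta}$ and $\tilde\xi\sim\phi_\sigma$. For large $J$ we have $f_{1,\eta}\ge\phi_1/2$. Let $\xi$ have density
$$\phi_\sigma(x)+\eta\,\phi_s(x)\sum_{1\le j<J}p_js^{-j}\mathrm{He}_j(x/s).$$

First, we check that this is a density. Note that $\phi_s(x)e^{x^2/(4s^2)}=\sqrt2\,\phi_\sigma(x)$, and that $(A/(s\sqrt j))^j$ increases in $j$ for $j\le J$. By Cramér's inequality and (C.1), the second term divided by $\phi_\sigma$ is bounded in absolute value by
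$$2\eta J\big(A/(s\sqrt J)\big)^J\le2J\big(3\sqrt2/20\big)^J\le1/2.$$
The second term also integrates to zero. So $\xi$ is well defined, and $\mathbb E\xi=\eta\omega$.

Second, we check the tails. Let $\xi_1$ be an independent copy of $\xi$. The density of $\xi$ is at most $\frac32\phi_\sigma$, so Jensen's inequality gives
$$\mathbb E[e^{t(\xi-\mathbb E\xi)}]\le\mathbb E[\cosh t(\xi-\xi_1)]\le1+\tfrac94\big(e^{\sigma^2t^2}-1\big)\le e^{9\sigma^2t^2/4}\le e^{\tau^2t^2/2}.$$
Both structures therefore belong to $\mathcal P_G(\tau)$.

Finally, the m.g.f.s of $\tilde U+\tilde\xi$ and $U+\xi$ differ by $\eta\,e^{(1+s^2)t^2/2}\sum_{j\ge J}p_jt^j$. The density of $\tilde U+\tilde\xi$ is at least $\frac12\phi_{\sqrt{1+\sigma^2}}\ge\frac14\phi_{\sqrt{1+s^2}}$. For $J\ge4A^2$, (A.3) and (C.1) give
$$\chi^2\le4\eta^2\sum_{j\ge J}(A^2/J)^j\le8\eta^2(A^2/J)^J\le1/n.$$
By (A.1), $R_n\ge\pi\eta/3\ge n^{-1/2}(ck)^{k/2}$.

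### C.2 Upper Bounds

For complex $t$, let $M(t)\equiv\mathbb E[e^{t\varepsilon}]$ and $H_{yz}(t)\equiv\mathbb E[1\{Y=y,Z=z\}e^{tX}]$. By (3) and CME,
$$H_{0z}(t)=N_z(t)M(t),\qquad H_{1z}(t)=e^aN_z(t+b)M(t).\tag{C.2}$$
For structures in $\mathcal P_G(\tau)$ these functions are entire, with $|M(t)|\le e^{\tau^2|t|^2/2}$ and $|N_z(t)|,|H_{yz}(t)|\le Ce^{C|t|^2}$. On the real line, $M\ge1$. Assumption IV(i) gives $\Pr(Y=0,Z=z,|X^*|\le C)\ge c$, so $N_z\ge c$ on $[-\bar b,\bar b]$.

For an integer $K\ge1$, define the distance
$$d(H,\tilde H)\equiv\max_{y,z}\ \sup_{|t|\le2\sqrt K+\bar b}|H_{yz}(t)-\tilde H_{yz}(t)|.$$

**Lemma C.1.** *Let $\tau\le\tau_0$ and $K\tau^2\le c_1\equiv1/(4(1+\bar b)^2)$. Any two structures in $\mathcal P_G(\tau)$ satisfy, with $d=d(H,\tilde H)$,*
$$\|\theta-\tilde\theta\|\le(CK)^{K/2}(d+\tau^K).$$

*Proof.* **Step 1: the slope.** By (C.2),
$$\log\frac{H_{11}(-\tilde b)}{H_{10}(-\tilde b)}-\log\frac{H_{01}(0)}{H_{00}(0)}=\ell(b-\tilde b)-\ell(0).$$
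The left side vanishes when $H$ is replaced by $\tilde H$, and the values inside the ratios are bounded away from zero. Assumption IV(ii) gives $|b-\tilde b|\le Cd$.

**Step 2: eliminating the distribution of $X^*$.** Let $W(t)\equiv N_0(t+b)\tilde N_0(t+\tilde b)$. By (C.2),
$$\begin{aligned}&H_{10}(t)\tilde H_{00}(t+\tilde b)-\tilde H_{10}(t)H_{00}(t+b)\\&\qquad=W(t)\big[e^aM(t)\tilde M(t+\tilde b)-e^{\tilde a}\tilde M(t)M(t+b)\big].\end{aligned}\tag{C.3}$$
On $|t|\le2\sqrt K$, all these functions and their first derivatives are bounded by $C^K$. By Step 1, the left side is at most $C^Kd$ in modulus. Replacing $\tilde b$ by $b$ in the bracket changes the right side by at most $C^Kd$. Thus $|WF|\le C^Kd$ on this disc, where
$$F(t)\equiv e^aM(t)\tilde M(t+b)-e^{\tilde a}\tilde M(t)M(t+b).$$

The function $W$ may have zeros, so we divide by it using subharmonicity. Let $\bar W=C^K\ge1$ bound $|W|$ on the disc. On the boundary circle,
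$$\log|F|\le\log(C^Kd)+\log(\bar W/|W|).$$
The last term is nonnegative, and by Jensen's formula its mean over the circle is at most $\log(\bar W/|W(0)|)$. The Poisson kernel of the disc is at most $3$ at points $|t|\le\sqrt K$. Since $\log|F|$ is subharmonic and $W(0)\ge c$, we conclude that
$$|F(t)|\le C^Kd\quad\text{for }|t|\le\sqrt K.\tag{C.4}$$
(If $d=0$, then $F\equiv0$ and (C.4) is immediate.)

**Step 3: extrapolation.** Write $F(t)=\sum_jF_jt^j$. By (C.4), $|F_j|\le C^Kd\,K^{-j/2}$. The sub-Gaussian bounds give $|F|\le C^K$ on $|t|=\sqrt K/\tau$, so also $|F_j|\le C^K(\tau/\sqrt K)^j$. Use the first bound for $j<K$ and the second for $j\ge K$. Since $(1+\bar b)\tau\sqrt K\le1/2$,
$$|F(t)|\le\Delta\equiv(CK)^{K/2}(d+\tau^K)\quad\text{for }|t|\le(1+\bar b)K.$$

**Step 4: the intercept.** Let $\kappa\equiv(a-\tilde a)/b$, which is bounded, and let $Q(t)\equiv e^{\kappa t}\tilde M(t)/M(t)$. Then $Q(0)=1$ and
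$$Q(t+b)-Q(t)=\frac{e^{\kappa t-\tilde a}F(t)}{M(t)M(t+b)}.\tag{C.5}$$
Since $M\ge1$ on $\mathbb R$, telescoping gives $|Q(jb)-1|\le C^K\Delta$ for integers $|j|\le K$. For these $j$ we also have $M(jb)\le C^K$. Hence the function
$$u(t)\equiv M(t)(Q(t)-1)=\mathbb E[e^{t(\tilde\varepsilon+\kappa)}]-\mathbb E[e^{t\varepsilon}]$$
satisfies $|u(jb)|\le C^K\Delta$ for $|j|\le K$. Both errors have mean zero, so $u'(0)=\kappa$.

Evaluating (C.4) at $t=0$ gives $|\kappa|\le C^Kd+C\tau^2$. If the first term is the larger, the lemma follows. Otherwise $|\kappa|\le\tau$, provided $\tau_0$ is small. In that case the Cauchy–Schwarz inequality and the sub-Gaussian moment bound $\mathbb E|\varepsilon|^r\le(C\tau\sqrt r)^r$ give
$$|u^{(2K+1)}(t)|\le C^K(\tau\sqrt K)^{2K+1}\le C^K\Delta\quad\text{for }t\in[-Kb,Kb].$$

Now differentiate the Lagrange interpolation formula with nodes $jb$, $|j|\le K$, at the node $0$. For some $t_*\in[-Kb,Kb]$,
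$$u'(0)=\sum_{0<|j|\le K}\frac{(-1)^{j+1}(K!)^2}{(K-j)!\,(K+j)!}\,\frac{u(jb)}{jb}+\frac{(-1)^K(K!)^2}{(2K+1)!}\,b^{2K}u^{(2K+1)}(t_*).$$
Every ratio of factorials here is at most one, so $|\kappa|\le C^K\Delta$. Q.E.D.

We now construct the estimator. Let $\hat H$ be the sample analog of $H$, and let $r\equiv2\sqrt K+\bar b$. By Cauchy's formula, the supremum of $|\hat H_{yz}-H_{yz}|$ over $|t|\le r$ is at most twice its mean over $|t|=2r$. Hence
$$\mathbb E[d(\hat H,H)]\le8n^{-1/2}\big(\mathbb E[e^{4r|X|}]\big)^{1/2}\le C^Kn^{-1/2}.$$

Fix a sequence of structures in $\mathcal P_G(\tau)$ whose functions $H$ are $d$-dense among those generated by the class. Select the first whose distance to $\hat H$ is within $n^{-1/2}$ of the infimum, and let $\hat\theta$ be its parameter. Its distance to the true $H$ is at most $2d(\hat H,H)+n^{-1/2}$. Lemma C.1 then gives, for a constant $C_2$,
$$R_n(\mathcal P_G(\tau))\le(C_2K)^{K/2}(n^{-1/2}+\tau^K)\quad\text{whenever }K\tau^2\le c_1.$$

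Set $c_0\equiv\min\{c_1/2,\ e^{-2}/C_2\}$. In case (i), take $K=\lceil k\rceil\le2k$. Then $\tau^K\le n^{-1/2}$ and $K\le k+1$, so the bound is at most $n^{-1/2}(Ck)^{k/2}$. In case (ii), take $K=\lfloor c_0/\tau^2\rfloor<k$. Then $n^{-1/2}\le\tau^K$, so the bound is at most $2(C_2K\tau^2)^{K/2}\le2e^{-K}\le e^{-c/\tau^2}$. Q.E.D.

## Appendix D: Proof of Theorem 4

If $\tau_n=O(n^{-\delta})$, apply Theorem 2 with an integer $L\ge\max\{3,1/(2\delta)\}$, using the inclusions between the classes.

Otherwise $k$ is unbounded. Pass to a subsequence along which $k\to\infty$, so that $\sqrt n\,\tau_n^J\to\infty$ for every fixed $J$. It suffices to show that $\sqrt n\,R_n(\mathcal P_\infty(\tau_n))\to\infty$ along this subsequence.

Fix any $T>0$, and choose $J\ge2$ such that $4T^2\sum_{j\ge J}\omega^{2j}/j!<1$. Let $\sigma\equiv\tau_n/2$ and $\eta\equiv Tn^{-1/2}$. Let $U\sim\phi_1$ and $\tilde U\sim f_{1,\eta}$. Let $\tilde\xi$ be uniform on $[-\sigma,\sigma]$, with m.g.f. $M_\sigma$. Then
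$$M_\sigma(t)\sin\omega t=\sum_jm_jt^j/j!,\qquad m_j\equiv\operatorname{Im}\mathbb E[(\tilde\xi+i\omega)^j].$$
In particular $m_0=0$, $m_1=\omega$, and $|m_j|\le(\omega+\sigma)^j$.

Let $v$ be the polynomial of degree less than $J$ whose moments $v_j\equiv\int_{-\sigma}^\sigma x^jv(x)\,dx$ equal $m_j$ for all $j<J$. Rescaling to $[-1,1]$ and inverting a fixed Gram matrix shows that $|v|\le C_J\sigma^{-J}$ on $[-\sigma,\sigma]$. Consequently $|v_j|\le2C_J\sigma$ for all $j\ge J$.

Since $\eta\sigma^{-J}\to0$, the function $1/(2\sigma)+\eta v$ is eventually a density on $[-\sigma,\sigma]$. Let $\xi$ have this density. Then $\mathbb E\xi=\eta\omega$, and both structures belong to $\mathcal P_\infty(\tau_n)$.

The m.g.f.s of $\tilde U+\tilde\xi$ and $U+\xi$ differ by $\eta e^{t^2/2}\sum_{j\ge J}(m_j-v_j)t^j/j!$. By symmetry of $\tilde\xi$, the density of $\tilde U+\tilde\xi$ is eventually at least $\frac12e^{-\sigma^2/2}\phi_1\ge\frac14\phi_1$. By (A.3) and dominated convergence,
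$$\limsup\,n\chi^2\le4T^2\sum_{j\ge J}\omega^{2j}/j!<1.$$
Thus (A.1) gives $\liminf\sqrt n\,R_n\ge\pi T/3$. Since $T$ is arbitrary, the result follows. Q.E.D.

## Appendix E: Proof of Theorem 5

Write $q\equiv\exp(-\omega^2/(2\tau^2))=\exp(-2\pi^2/(b\tau)^2)$.

### E.1 Lower Bound

Let $b=\bar b$ and $\sigma^2\equiv\tau^2-\tau^5$. Then $q_\sigma\equiv\exp(-\omega^2/(2\sigma^2))=q(1+o(1))$. Let $\xi_\pm$ take values $x\in b\sigma^2(\mathbb Z\pm\frac14)$, with probabilities proportional to $e^{-x^2/(2\sigma^2)}$. Completing the square and applying Poisson summation gives
$$\mathbb E[e^{t\xi_\pm}]=e^{\sigma^2t^2/2}\,\frac{S_\pm(t)}{S_\pm(0)},\qquad S_\pm(t)\equiv1+2\sum_{j\ge1}q_\sigma^{j^2}\cos\big(j(\omega t\mp\pi/2)\big).$$
Hence $\mathbb E\xi_\pm=\pm2\omega q(1+o(1))$. For small $\tau$, we have $|(\log S_\pm)''|\le Cq\le\tau^5$ on $\mathbb R$. The log m.g.f. of $\xi_\pm$ therefore has second derivative at most $\tau^2$, and the centered variables satisfy the bound defining $\mathcal P_G(\tau)$.

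Let $V\sim N(0,1-\sigma^2)$, with $V$, $\xi_+$, $\xi_-$ independent. Both $V+\xi_+$ and $V+\xi_-$ are admissible. The pairs
$$(U,\xi)=(V+\xi_-,\ \xi_+),\qquad(\tilde U,\tilde\xi)=(V+\xi_+,\ \xi_-)$$
have the same sum. By Lemma 1, they generate observationally equivalent structures whose intercepts differ by $4b\omega q(1+o(1))=8\pi q(1+o(1))$.

### E.2 Upper Bound

Consider two observationally equivalent structures in $\mathcal P_G(\tau)$. Step 1 of Lemma C.1 gives $b=\tilde b$, and (C.3) then gives $F\equiv0$. By (C.5), the meromorphic function $Q(t)=e^{\kappa t}\tilde M(t)/M(t)$ has period $b$. It is positive on $\mathbb R$, and $\kappa=Q'(0)/Q(0)$. We bound $\kappa$ by locating the poles and zeros of $Q$.

The poles form orbits $t_j+b\mathbb Z$ with $\operatorname{Im}t_j>0$, together with their conjugates. List these orbits with multiplicity; the list may be finite or empty. Put $\zeta_j\equiv e^{i\omega t_j}$ and $r_j\equiv|\zeta_j|$, ordered so that $1>r_1\ge r_2\ge\cdots$. The function
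$$B_j(t)\equiv(1-\zeta_je^{-i\omega t})(1-\bar\zeta_je^{i\omega t})$$
has simple zeros exactly on the $j$-th orbit and its conjugate. Poles of $Q$ are zeros of $M$ of at least the same multiplicity, so
$$G_m(t)\equiv\frac{M(t)e^{-\tau^2t^2/2}}{B_1(t)\cdots B_m(t)}$$
is entire.

Since $|M(x+iy)|\le M(x)\le e^{\tau^2x^2/2}$, the numerator of $G_m$ has modulus at most $e^{\tau^2y^2/2}$ at $t=x+iy$. On any horizontal strip, the periodic denominator is bounded away from zero outside small discs around its zeros. By the maximum principle on these discs, $G_m$ is bounded on the strip.

Let $\rho_j\equiv r_j/(1+r_j)^2$, which is nonincreasing in $j$. Suppose $y>0$ satisfies $\rho_me^{\omega y}>1$. For $j\le m$ and $|\operatorname{Im}t|=y$,
$$\frac{|B_j(t)|}{|B_j(0)|}\ge\frac{(r_je^{\omega y}-1)(1-r_je^{-\omega y})}{(1+r_j)^2}\ge\rho_me^{\omega y}-1.$$
By the three-lines theorem, $|G_m(0)|$ is at most the supremum of $|G_m|$ over these two lines. Since $M(0)=1$, this gives $(\rho_me^{\omega y}-1)^m\le e^{\tau^2y^2/2}$. Hence
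$$\rho_m\le e^{-\omega y}\big(1+e^{\tau^2y^2/(2m)}\big),$$
and this inequality holds trivially when $\rho_me^{\omega y}\le1$. Taking $y=m\omega/\tau^2$ yields $\rho_m\le q^m+q^{2m}$. Since $r_m\le4\rho_m$ and $r_m\le\rho_m(1+12\rho_m)$, we obtain
$$r_m\le8q^m,\qquad\sum_mr_m\le q+O(q^2).\tag{E.1}$$

By (E.1), the product $B\equiv\prod_jB_j$ is entire, with $\log|B(t)|\le O(1+|t|^2)$. It has period $b$ and is positive on $\mathbb R$. The same argument, applied to the zeros of $Q$ and to $\tilde M$, gives a product $\tilde B$ whose factors also satisfy (E.1).

The function $QB/\tilde B$ is entire and has no zeros. As a quotient of entire functions of finite order, it has finite order. By Hadamard's factorization theorem it is the exponential of a polynomial. It is also positive and periodic on $\mathbb R$, so it is constant. Therefore
$$\kappa=\frac{\tilde B'(0)}{\tilde B(0)}-\frac{B'(0)}{B(0)}.$$
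Each factor satisfies $|B_j'(0)/B_j(0)|\le2\omega r_j/(1-r_j)$. By (E.1), $|\kappa|\le4\omega(q+O(q^2))$, and so
$$|a-\tilde a|=b|\kappa|\le8\pi\big(q+O(q^2)\big).$$
The remainder is uniform over the structures, and $q$ is largest at $b=\bar b$. This matches the lower bound. Q.E.D.
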